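# Matching local bounds on the number of Jacobian updates in modified Newton-HSS methods with a fixed shift

Claude

*Autonomous unpublished manuscript*

**Abstract** The modified Newton-HSS method of Wu and Chen uses each Jacobian matrix for two steps and treats the linear systems by Hermitian and skew-Hermitian splitting (HSS) sweeps. We determine how far this reuse can be taken. Our setting is local: real systems with positive definite Jacobians, a fixed shift, a Lipschitz condition at the solution, and no bound on the dimension or the skew-symmetric part. Let $\sigma$ be the usual HSS contraction bound and $\ell_j$ the $j$-fold iterate of $\ln(1+t)$. Among deterministic linear-span methods, the best worst-case error from $N$ sweeps and $J$ Jacobians is $\sigma^N\exp(\Theta(\ell_{J-1}(N))+O(1))$. Hence $\log^*N+O(1)$ Jacobians are necessary and sufficient for an error $O(\sigma^N)$. The two-step method needs at least $\log_3N-O(1)$ of them on a scalar example. The upper bound uses one function evaluation per sweep. The lower bound covers Krylov and Anderson acceleration, and it holds even if any prescribed number of function evaluations, Jacobian-vector products and symmetric solves is free.

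**Keywords** Hermitian and skew-Hermitian splitting · Modified Newton-HSS method · Jacobian reuse · Lower complexity bounds · Iterated logarithm

## 1 Introduction

We study the cost of solving
$$F(x)=0, \tag{1}$$
where $F:\mathbb R^n\to\mathbb R^n$ is continuously differentiable. Write
$$H(x)=\tfrac12\big(F'(x)+F'(x)^T\big),\qquad S(x)=\tfrac12\big(F'(x)-F'(x)^T\big).$$
Throughout, $H(x)$ is positive definite for every $x$, and $\|\cdot\|$ is the Euclidean norm.

An inexact Newton method [1] passes each linearization of (1) to an inner solver. Bai and Guo [2] chose for this purpose the HSS iteration of Bai, Golub and Ng [3], and Guo and Duff [4] continued the analysis. Each inner iteration, called a *sweep* below, solves one system with $\alpha I+H$ and one with $\alpha I+S$. A new Jacobian therefore calls, in general, for two new factorizations.

Wu and Chen [5] use each Jacobian twice, by applying HSS to both linear systems of the third-order scheme
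$$y_k=x_k-F'(x_k)^{-1}F(x_k),\qquad x_{k+1}=y_k-F'(x_k)^{-1}F(y_k).$$
In their experiments the number of Jacobians is roughly halved, and the total number of sweeps does not increase. Li and Guo [6] extended the method to any fixed number of steps per Jacobian. This leads to the question answered here: how few Jacobians can be used without paying in sweeps?

For $t\ge0$ define
$$\ell_0(t)=t,\qquad \ell_{j+1}(t)=\ln(1+\ell_j(t)),\qquad \log^*t=\min\{j\ge0:\ell_j(t)\le1\}.$$
The last quantity differs from the usual iterated logarithm by a bounded amount. Each $\ell_j$ is increasing, concave and 1-Lipschitz, and vanishes at $0$. For the local problem class of Assumption 3.1 and the fixed-shift methods of Definition 2.1, we prove that the optimal worst-case error with $N$ sweeps and $J$ Jacobians satisfies
$$c\,\sigma^N e^{c\,\ell_{J-1}(N)}\le \mathcal E(N,J)\le C\,\sigma^N e^{C\,\ell_{J-1}(N)}. \tag{2}$$
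The positive constants do not depend on $N$ or $J$. Relative to the linear HSS bound $\sigma^N$, one Jacobian thus loses an exponential factor, two lose a power of $N$, and three lose a power of $\ln N$.

Jacobian reuse with exact linear solves goes back to Traub [7] and Shamanskii [8], and Brent [9] optimized the reuse period. Rates for Newton-iterative methods with a new Jacobian at every step are given in [10, §10.3]. Fixed HSS splittings for weakly nonlinear systems appear in [11], and lagged preconditioners are common in Newton–Krylov practice [12]. In optimization, periodic Hessian updates are analysed in [13], and nearly matching upper and lower bounds for convex problems are proved in [14]. To our knowledge, the trade-off (2) between factorizations and inner sweeps is new in both directions.

Our lower bound uses two classical ideas: the resisting oracle of Nemirovsky and Yudin [15], and the Blaschke product bound for rational approximation with prescribed poles [16]. The latter accounts for the factor $\sigma^N$. The additional ingredient is a nonlinear perturbation which leaves all earlier computations unchanged but displaces the pole of each newly factorized matrix.

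Section 2 defines the methods. Sections 3 and 4 prove the upper and lower bounds, and Section 5 combines them. Section 6 treats a scalar example, and Section 7 lists what remains open.

## 2 The modified Newton-HSS methods with arbitrary updates

Fix a shift $\alpha>0$. A sweep for $F'(w)d=-f$ replaces $d$ by $d^+$, where
$$(\alpha I+H(w))\tilde d=(\alpha I-S(w))d-f,\qquad (\alpha I+S(w))d^+=(\alpha I-H(w))\tilde d-f.$$
Equivalently, $d^+=T(w)d-B(w)^{-1}f$, with
$$B=\tfrac1{2\alpha}(\alpha I+H)(\alpha I+S),\qquad B-F'=\tfrac1{2\alpha}(\alpha I-H)(\alpha I-S),\qquad T=I-B^{-1}F'. \tag{3}$$

**Algorithm 2.1** (modified Newton-HSS method with update set $\mathcal U$)

1. Choose $x_0$, positive integers $l_k$, and a set $\mathcal U$ of nonnegative integers containing $0$.
2. For $k=0,1,\dots$:
   - 2.1. If $k\in\mathcal U$, put $w=x_k$ and form $H(w)$ and $S(w)$.
   - 2.2. Starting from $d=0$, apply $l_k$ sweeps to $F'(w)d=-F(x_k)$.
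   - 2.3. Put $x_{k+1}=x_k+d$.

The methods of [2], [5] and [6] correspond to taking for $\mathcal U$ the multiples of $1$, $2$ and $m$, respectively. If all $l_k=1$, the algorithm reads
$$x_{k+1}=x_k-B(x_{s(k)})^{-1}F(x_k),\qquad s(k)=\max\{s\in\mathcal U:s\le k\}. \tag{4}$$

The lower bound applies to a much larger family.

**Definition 2.1** An *HSS-type method* is a deterministic procedure which, given $x_0$, performs operations of the following kinds:

- (O1) evaluate $F(w)$;
- (O2) form $H(w)v$ or $S(w)v$;
- (O3) solve $(aI+H(w))y=v$, with any $a\ge0$;
- (O4) solve $(\alpha I+S(w))y=v$.

The vectors $w$, $v$ and the final output lie in the linear span of $x_0$ and the earlier results. Subject to this, all choices may depend arbitrarily on those results. The method has *cost* $(N,J)$ if it uses (O4) at most $N$ times and at no more than $J$ different points $w$. The total number of operations is bounded by some $K\ge N$, which is arbitrary but independent of the problem.

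Only the skew-symmetric solves and their factorizations are charged. The definition includes Algorithm 2.1 stopped after $N$ sweeps. With a cap on the number of operations, it also includes line searches, warm starts, Anderson acceleration, and Newton-GMRES with current Jacobian-vector products and a lagged HSS preconditioner.

## 3 Local convergence theorems with few Jacobians

Fix $L,r>0$ and $0<\mu<M$, and put
$$\sigma=\max_{\lambda\in\{\mu,M\}}\frac{|\alpha-\lambda|}{\alpha+\lambda}\in(0,1),\qquad \bar\sigma=\frac{1+\sigma}2,\qquad \tau=\frac{14Lr}{\alpha(1-\sigma)}.$$
We require $\tau\le1$. Since $\alpha(1-\sigma)\le2\mu$, this implies $Lr\le\mu/7$. At a solution $x_*$ we use the norm of [3],
$$\|v\|_*=\|(I+\alpha^{-1}S(x_*))v\|\ge\|v\|.$$

**Assumption 3.1** *There is a point $x_*$ with $F(x_*)=0$ such that:*

- (A1) (SPECTRAL CONDITION) *the eigenvalues of $H(x_*)$ lie in $[\mu,M]$;*
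- (A2) (LIPSCHITZ CONDITION) *$\|F'(x)-F'(x_*)\|\le L\|x-x_*\|$ whenever $\|x-x_*\|\le r$;*
- (A3) (INITIAL CONDITION) *$\|x_0-x_*\|_*\le r$.*

If $F'$ is Lipschitz near a solution, then for every $\alpha$ these conditions hold with suitable constants for all sufficiently close $x_0$.

**Lemma 3.1** *Under Assumption 3.1, for every update set the iterates (4) satisfy $\|x_k-x_*\|_*\le r\bar\sigma^k$ and*
$$\|x_N-x_*\|_*\le r\sigma^N\exp\Big(\frac{\tau(1-\sigma)}{2\sigma}\sum_{k<N}\bar\sigma^{s(k)}\Big). \tag{5}$$

*Proof* Let $e=x-x_*$ with $\|e\|_*\le\|w-x_*\|_*\le r$. Put
$$e^+=e-B(w)^{-1}F(x),\qquad \epsilon=L\|w-x_*\|_*/\alpha\le(1-\sigma)/14.$$
By (A2), each of $F'$, $H$ and $S$ changes by at most $\alpha\epsilon$ between $x_*$ and $w$. Also
$$\|F'(w)e-F(x)\|\le\alpha\epsilon\|e\|+\tfrac L2\|e\|^2\le\tfrac32\alpha\epsilon\|e\|.$$
Let $\Theta=2\alpha(\alpha I+H)^{-1}-I$. The inverses of $\alpha I+H$ and $\alpha I+S$ have norm at most $1/\alpha$. By (A1) and the resolvent identity, $\|\Theta(w)\|\le\min\{1,\sigma+2\epsilon\}$. From (3),
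$$(\alpha I+S(w))e^+=\Theta(w)(\alpha I-S(w))e+2\alpha(\alpha I+H(w))^{-1}\big(F'(w)e-F(x)\big).$$
Since $\|(\alpha I-S(x_*))e\|=\alpha\|e\|_*$, the right side has norm at most $\alpha(\sigma+2\epsilon+\epsilon+3\epsilon)\|e\|_*$. Moreover $\alpha\|e^+\|_*\le(1+\epsilon)\|(\alpha I+S(w))e^+\|$. As $\sigma+6\epsilon\le1$, we obtain
$$\|e^+\|_*\le(\sigma+7\epsilon)\|e\|_*=\Big(\sigma+\frac{\tau(1-\sigma)}2\,\frac{\|w-x_*\|_*}r\Big)\|e\|_*.$$
This factor is at most $\bar\sigma$. By induction the errors decrease and obey the first bound. The factor at step $k$ is therefore at most $\sigma+\frac12\tau(1-\sigma)\bar\sigma^{s(k)}$, and multiplying these factors gives (5). □

**Theorem 3.1** *Under Assumption 3.1, for all $N,J\ge1$ there is an update set with at most $J$ elements, depending only on $N$, $J$ and $\sigma$, for which (4) gives*
$$\|x_N-x_*\|\le r\sigma^N\exp\Big(\frac{3\tau}\sigma\big(\ell_{J-1}(N)+3\big)\Big).$$

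*Proof* Put $a=6/(1-\sigma)$, so that $\bar\sigma^a\le e^{-3}$. Let $y_j=\ell_j(N)$ and $p=\min\{J-1,\log^*N\}$, and take
$$\mathcal U=\{0\}\cup\{\lceil ay_j\rceil:1\le j\le p\}.$$
The indices $k<ay_p$ contribute at most $ay_p+1$ to the sum in (5).

For $1\le j\le p$, there are at most $a(1+y_{j-1})$ indices with $ay_j\le k<ay_{j-1}$. For each of them,
$$\bar\sigma^{s(k)}\le e^{-3y_j}=(1+y_{j-1})^{-3}.$$
Together these ranges cover all $k<N$, because $ay_0\ge N$.

The numbers $y_0,\dots,y_{p-1}$ exceed $1$. Consecutive ones differ by at least $1/2$, since $e^y-1\ge y+y^2/2$. Hence
$$\sum_{k<N}\bar\sigma^{s(k)}\le ay_p+1+a\sum_{j\ge0}(2+j/2)^{-2}\le ay_p+1+\tfrac43a\le a(y_p+2).$$
Finally $y_p\le\ell_{J-1}(N)+1$, and (5) gives the result. □

The next update set needs no knowledge of $N$ or of the problem constants.

**Theorem 3.2** *Under Assumption 3.1, let $\mathcal U=\{s_1,s_2,\dots\}=\{0,1,4,12,44,804,\dots\}$, where*
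$$s_1=0,\qquad s_{j+1}=s_j+\lceil e^{\sqrt{s_j}}\rceil.$$
*The first $N$ steps of (4) use at most $\log^*N+4$ Jacobians, and $\|x_N-x_*\|\le C_\sigma r\sigma^N$, where $C_\sigma$ depends only on $\sigma$. If $T_*=T(x_*)$ has positive spectral radius, then also*
$$\|x_N-x_*\|\le C_F\|T_*^N\|\quad\text{for all }N,$$
*with a constant depending on the problem.*

*Proof* Put $u_j=\sqrt{s_j}/4$. Then $u_{j+1}\ge e^{2u_j}/4\ge e^{u_j}-1$, and $u_5>1$. If $j\ge5$ and $s_j<N$, then $\ell_{j-5}(N)\ge\ell_{j-5}(u_j)\ge u_5>1$. Thus $j\le\log^*N+4$.

Since $\ln s_{j+1}=O(\sqrt{s_j})$, for every $p\ge1$ we have
$$\sum_{k\ge0}(k+1)^{p-1}\bar\sigma^{s(k)}\le\sum_js_{j+1}^p\bar\sigma^{s_j}<\infty. \tag{6}$$
The case $p=1$ and (5) give the first error bound.

For the second, let $\rho>0$ be the spectral radius of $T_*$, and let $p$ be the largest size of a Jordan block with eigenvalue of modulus $\rho$. Then $\|T_*^k\|$ lies between two positive multiples of $t_k=(k+1)^{p-1}\rho^k$. With $e_k=x_k-x_*$ and $w=x_{s(k)}$, we have $e_{k+1}=T_*e_k+g_k$, where
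$$g_k=\big(B(x_*)^{-1}-B(w)^{-1}\big)F'(x_*)e_k-B(w)^{-1}\big(F(x_k)-F'(x_*)e_k\big).$$
By (A2), the resolvent identity and Lemma 3.1, $\|g_k\|\le C\bar\sigma^{s(k)}\|e_k\|$. Now
$$e_N=T_*^Ne_0+\sum_{k<N}T_*^{N-1-k}g_k,\qquad t_{N-1-k}t_k\le t_N(k+1)^{p-1}/\rho.$$
Thus $v_k=\|e_k\|/t_k$ satisfies
$$v_N\le C'v_0+C'\sum_{k<N}(k+1)^{p-1}\bar\sigma^{s(k)}v_k.$$
The discrete Gronwall inequality and (6) show that $v_N$ is bounded. □

## 4 Lower bound theorem for HSS-type methods

Choose $\lambda\in\{\mu,M\}$ with $\sigma=|\alpha-\lambda|/(\alpha+\lambda)$, and put
$$c_0=\frac{\alpha}{6(\alpha+\lambda)},\qquad \phi(\Delta)=\Big(\frac{(\alpha-\lambda)^2+\Delta^2}{(\alpha+\lambda)^2+\Delta^2}\Big)^{1/2}.$$
Then $\phi(0)=\sigma$, and
$$\frac{d}{dt}\ln\phi(\sqrt t)=\frac{2\alpha\lambda}{((\alpha-\lambda)^2+t)((\alpha+\lambda)^2+t)}.$$
So $\ln\phi(\sqrt t)$ is increasing and concave for $t\ge0$.

For an integer $D\ge2$, let $d=\lceil D\ln D\rceil$ and $m=Dd+1$. Let $\zeta_1,\dots,\zeta_m$ be the roots of $\zeta^m=-1$, and set
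$$z_\nu=\lambda\frac{\zeta_\nu+1}{\zeta_\nu-1}.$$
These nodes are purely imaginary, and $|z_\nu|\le\lambda\cot(\pi/(2m))\le\lambda m$.

**Lemma 4.1** *Let $f,g$ be complex polynomials of degree at most $D$, and suppose $g$ has no zeros in $\operatorname{Re}z\le0$. Then*
$$\Big(\frac1m\sum_{\nu=1}^m\Big|\frac{f(z_\nu)}{g(z_\nu)}\Big|^2\Big)^{1/2}\ge\frac16\Big|\frac{f(-\lambda)}{g(-\lambda)}\Big|.$$

*Proof* The map $z=\lambda(\zeta+1)/(\zeta-1)$ sends the unit disc to the left half-plane, and $0$ to $-\lambda$. Multiplying numerator and denominator by $(\zeta-1)^D$, we can write
$$\frac{f(z)}{g(z)}=R(\zeta)=\frac{\hat f(\zeta)}{\prod_{j=1}^D(1-a_j\zeta)},\qquad \deg\hat f\le D,\quad |a_j|\le1.$$
The denominator does not vanish at any $\zeta_\nu$.

We cancel it with a polynomial of small norm that has a prescribed zero; compare [17]. Put $\xi=1-1/D$ and
$$\psi(\zeta)=(1-\zeta)\sum_{t=0}^{d-1}(\xi\zeta)^t=\frac{1-(\xi\zeta)^d}{1+\xi}\Big(1+\frac{\xi-\zeta}{1-\xi\zeta}\Big).$$
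For $|\zeta|\le1$ the last fraction has modulus at most $1$. Since $\xi^d\le1/D$,
$$|\psi(\zeta)|^D\le(1+1/D)^D\big(1-1/(2D)\big)^{-D}\le2e<6.$$
The function $R(\zeta)\prod_j\psi(a_j\zeta)$ is a polynomial of degree at most $Dd<m$. Its mean over the $\zeta_\nu$ therefore equals its value at $0$, which is $R(0)$. Thus $|R(0)|\le\frac6m\sum_\nu|R(\zeta_\nu)|$, and the Cauchy–Schwarz inequality finishes the proof. □

Identify $\mathbb C^m$ with $\mathbb R^{2m}$, with inner product $(u,v)=\operatorname{Re}v^*u$. Derivatives and transposes are taken in the real sense. Multiplication by $\mathrm i$ and the matrix $Z=\operatorname{diag}(z_\nu)$ are then skew-symmetric. Define
$$x_0=0,\qquad (x_*)_\nu=\frac{r\alpha}{\sqrt m\,(\alpha+z_\nu)},\qquad A=\lambda I+Z,\qquad b=Ax_*.$$
Note that $\|(I+Z/\alpha)x_*\|=r$.

**Lemma 4.2** *Let $0\le s\le k<D$, and let $q(z)=\prod_{j=1}^s(z+\alpha+\mathrm i\Delta_j)$ with real $\Delta_j$. The complex subspace*
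$$V(k,q)=\{p(Z)q(Z)^{-1}b:\ p\in\mathbb C[z],\ \deg p<k\}$$
*satisfies*
$$\operatorname{dist}(x_*,V(k,q))\ge c_0r\prod_{j=1}^s\phi(\Delta_j)\ge c_0r\sigma^s.$$

*Proof* For $x=p(Z)q(Z)^{-1}b$, put
$$f(z)=q(z)-(\lambda+z)p(z),\qquad g(z)=(\alpha-z)\prod_{j=1}^s(\alpha-\mathrm i\Delta_j-z).$$
On the imaginary axis $|g(z)|=|(\alpha+z)q(z)|$. Hence the $\nu$th entry of $x_*-x$ has modulus $r\alpha m^{-1/2}|f(z_\nu)/g(z_\nu)|$. Since $f(-\lambda)=q(-\lambda)$, we have $|f(-\lambda)/g(-\lambda)|=(\alpha+\lambda)^{-1}\prod_j\phi(\Delta_j)$. Now apply Lemma 4.1. □

The next lemma supplies the perturbation that forces $\Delta_j>0$.

**Lemma 4.3** *Let $W\subset\mathbb C^m$ be a complex subspace, let $P$ be the orthogonal projector onto $W^\perp$, and let $\delta,\varrho>0$. Define*
$$G(x)=\mathrm i\delta\chi(x)Px,\qquad \chi(x)=\big(1-\|Px\|^2/\varrho^2\big)_+^2.$$

- (a) *$G$ is continuously differentiable, $\|G'\|\le\delta$, and $G'$ is Lipschitz with constant $8\delta/\varrho$.*
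- (b) *If $\operatorname{dist}(x,W)\ge\varrho$, then $G(x)=0$ and $G'(x)=0$. If $x\in W$, then $G(x)=0$ and $G'(x)=\mathrm i\delta P$, which is skew-symmetric and vanishes on $W$.*
- (c) *If $V\supset W$ is a complex subspace and $w\in V$, then $G(w)\in V$ and $G'(w)=\mathrm i\delta\chi(w)I+E$, where $E$ and $E^T$ have range in $V$.*

*Proof* We have $G(x)=\mathrm i\delta\varrho\,\Gamma(Px/\varrho)$ with $\Gamma(u)=(1-\|u\|^2)_+^2u$. For $t=\|u\|^2\le1$,
$$\Gamma'(u)=(1-t)^2I-4(1-t)uu^T,$$
and $\Gamma'(u)=0$ for $t\ge1$. The eigenvalues $(1-t)^2$ and $(1-t)(1-5t)$ lie in $[-1,1]$. For $t<1$, the derivative of $\Gamma'$ in a unit direction $v$ is
$$-4(1-t)(u,v)I+8(u,v)uu^T-4(1-t)(uv^T+vu^T).$$
Its norm is at most $\sqrt t\,(12-4t)\le8$. This proves (a) and (b).

For (c), note that $u=Pw=w-(I-P)w\in V$. For some real number $\gamma$,
$$Ey=-\mathrm i\delta\chi(w)(I-P)y+\gamma(u,y)\,\mathrm iu,\qquad E^Ty=\mathrm i\delta\chi(w)(I-P)y+\gamma(\mathrm iu,y)\,u.$$
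Both vectors belong to $V$ for every $y$. □

**Lemma 4.4** *If $\beta>0$ and $0=s_1\le s_2\le\dots\le s_{J+1}=N$ are real numbers, then*
$$\sum_{j=1}^J(s_{j+1}-s_j)e^{-\beta s_j}\ge\min\{1,1/\beta\}\,\ell_{J-1}(N).$$

*Proof* First let $\beta=1$, and call the sum $Y$. The case $J=1$ is an equality. For $J\ge2$, write $Y=s_2+e^{-s_2}Y'$, where $Y'\ge\ell_{J-2}(N-s_2)$ by induction. Then
$$e^Y\ge e^{s_2}(1+e^{-s_2}Y')\ge1+s_2+\ell_{J-2}(N-s_2)\ge1+\ell_{J-2}(N),$$
so $Y\ge\ell_{J-1}(N)$.

For general $\beta$, rescaling gives the bound $\ell_{J-1}(\beta N)/\beta$. Use concavity if $\beta\le1$ and monotonicity if $\beta>1$. □

**Theorem 4.1** *Fix $\alpha,\mu,M,L,r$ as in Section 3. There is $c>0$, depending only on these constants, with the following property. For all $N,J\ge1$ and every HSS-type method of cost $(N,J)$, there is a problem satisfying Assumption 3.1 on which the output $\hat x$ obeys*
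$$\|\hat x-x_*\|\ge c_0r\sigma^N\exp\big(c\,\ell_{J-1}(N)\big).$$
*The Jacobian of this problem is positive definite and $L$-Lipschitz on the whole space. Its dimension and $\|S(x_*)\|/\lambda$ are $O(K^2\ln(K+1))$.*

*Proof* By appending dummy solves, we may assume that (O4) is used exactly $N$ times and that there are at most $2K$ operations. Take $D=2K+1$, and put
$$\varrho_s=c_0r\sigma^s,\qquad \delta_s=\tfrac18L(1-\sigma)\sigma^s\varrho_s=\delta_0\sigma^{2s}.$$

*Construction.* We build $F$ while the method runs, starting from $F(x)=Ax-b$. After $k$ operations, $s$ of which are of kind (O4), we maintain a space $V=V(k,q)$ with $\deg q=s$. It contains all the arguments and results so far. Initially $V=\{0\}$.

Suppose the next request is (O4) at a point not yet used in (O4). Before answering, we add to $F$ the map $G_s$ of Lemma 4.3 with
$$W=V,\qquad \delta=\delta_s,\qquad \varrho=\varrho_s.$$
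Every request is answered with the current $F$. Each value of $s$ gives rise to at most one added map.

*Every current map is admissible.* By Lemmas 4.2 and 4.3(b), $G_s$ and $G_s'$ vanish at $x_*$. Hence $F(x_*)=0$, $H(x_*)=\lambda I$ and $S(x_*)=Z$, which gives (A1) and (A3). By Lemma 4.3(a), $F'$ has Lipschitz constant at most $\sum_s8\delta_s/\varrho_s\le L$. Also
$$\|F'(x)-A\|\le\sum_s\delta_s\le Lr/48<\lambda,$$
so $H(x)$ is positive definite everywhere.

*Earlier answers remain correct.* When $G_s$ is added, all earlier arguments and results lie in $W$. By Lemma 4.3(b), $F(w)$ and $H(w)$ are unchanged for $w\in W$, and so is $S(w)y$ for $w,y\in W$. Earlier values and products are therefore unchanged. Earlier solutions of linear systems still solve those systems, which are nonsingular. Since the method is deterministic, the history at every stage is its true history on the current $F$. In particular its cost bounds apply throughout.

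*The space can be maintained.* The arguments $w,v$ of the next operation lie in $V$. By Lemma 4.3(c),
$$H(w)=\lambda I+E_1,\qquad S(w)=Z+\mathrm i\Delta I+E_2,\qquad \Delta=\sum_t\delta_t\chi_t(w)\ge0. \tag{7}$$
Here $E_1,E_2$ have range in $V$, and the sum runs over the maps $G_t$ added so far.

The results of (O1) and (O2) lie in $V+ZV+\mathbb Cb$. This space is contained in $V(k+1,q)$, because $\deg q\le k$. In (O3) we have $(a+\lambda)y=v-E_1y\in V$. For these three operations we take $V(k+1,q)$ as the new space.

In (O4) we have
$$\big(Z+(\alpha+\mathrm i\Delta)I\big)y=v-E_2y\in V.$$
Thus both $y$ and $V$ lie in $V\big(k+1,(z+\alpha+\mathrm i\Delta)q\big)$, which becomes the new space.

*The final error.* Let $\Delta_1,\dots,\Delta_N$ be the values of $\Delta$ in the $N$ solves (O4). Let $s_j$ be the number of these solves made before the $j$th point is first used, so that $s_1=0$. Put $s_j=N$ for all remaining $j\le J+1$.

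The $j$th point lies in the subspace defining $G_{s_j}$, so $\chi_{s_j}=1$ there. By (7), every solve at that point has $\Delta\ge\delta_{s_j}$. If $s_j<t\le s_{j+1}$, the $t$th solve uses one of the first $j$ points. As $\delta_s$ decreases with $s$, it follows that $\Delta_t\ge\delta_0\sigma^{2s_j}$. Concavity of $\ln\phi(\sqrt{\,\cdot\,})$ gives
$$\ln\frac{\phi(\Delta_t)}\sigma\ge\kappa\,\sigma^{4s_j},\qquad \kappa=\ln\frac{\phi(\delta_0)}\sigma>0.$$
The output lies in the final space $V$. By Lemma 4.2,
$$\|\hat x-x_*\|\ge c_0r\sigma^N\exp\Big(\kappa\sum_{j=1}^J(s_{j+1}-s_j)\sigma^{4s_j}\Big).$$
Lemma 4.4 with $\beta=4\ln(1/\sigma)$ proves the claim, with $c=\kappa\min\{1,1/\beta\}$. The dimension is $2m$, and $\|Z\|\le\lambda m$. □

## 5 The optimal number of Jacobians

Keep the constants of Section 3 fixed, and define
$$\mathcal E(N,J)=\inf\,\sup\|\hat x-x_*\|.$$
The infimum is over HSS-type methods of cost $(N,J)$. The supremum is over problems of all dimensions satisfying Assumption 3.1.

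**Theorem 5.1** *The bounds (2) hold for all $N,J\ge1$. Moreover:*

- (a) *For a sequence of positive integers $J_N$, we have $\mathcal E(N,J_N)=O(\sigma^N)$ if and only if $\log^*N-J_N$ is bounded above.*
- (b) *For $0<\varepsilon<1$, let $N_J$ be the least $N\ge1$ with $\mathcal E(N,J)\le\varepsilon r$, and put $N_0=\ln\varepsilon/\ln\sigma$. Then*
$$c_1\ell_{J-1}(N_0)-C_1\le N_J-N_0\le C_1\big(\ell_{J-1}(N_0)+1\big).$$

*The positive constants in (2) and (b) depend only on $\alpha,\mu,M,L,r$.*

*Proof* Theorems 3.1 and 4.1 give (2).

(a) By (2), the error is $O(\sigma^N)$ exactly when $\ell_{J_N-1}(N)$ is bounded. If $\ell_{J-1}(N)\le t$, then $\log^*N\le J-1+\log^*t$. Conversely, if $\log^*N\le J-1+j$, then $\ell_{J-1}(N)\le\ell_j^{-1}(1)$.

(b) The lower bound in (2) gives $N_J-N_0\ge c'\ell_{J-1}(N_J)-C'$. In particular $N_J\ge N_0-C'$, so $\ell_{J-1}(N_J)\ge\ell_{J-1}(N_0)-C'$. This proves the left inequality.

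The right inequality is trivial if $N_J=1$. Otherwise $\mathcal E(N_J-1,J)>\varepsilon r$, and (2) gives $N_J-N_0\le C''(\ell_{J-1}(N_J)+1)$. The first bound of Lemma 3.1 gives $N_J=O(N_0+1)$. Concavity then yields $\ell_{J-1}(N_J)=O(\ell_{J-1}(N_0)+1)$, uniformly in $J$. □

As $\varepsilon\to0$, the worst-case number of sweeps in excess of $N_0$ is therefore of exact order $\ln(1/\varepsilon)$ with one Jacobian, $\ln\ln(1/\varepsilon)$ with two, and $\ln\ln\ln(1/\varepsilon)$ with three.

## 6 An example

The problem in Theorem 4.1 depends on the method and has a large skew-symmetric part. For Algorithm 2.1, a single scalar problem forces the same trade-off, from starting points arbitrarily close to the solution.

**Example 1** Let
$$F(x)=x+\tfrac12x|x|,\qquad \alpha\ge3,\qquad 0<x_0\le1.$$
Here $x_*=0$ and $T_*=\sigma=(\alpha-1)/(\alpha+1)$, corresponding to $\mu=1$ and $M=\alpha^2$. Consider any run of Algorithm 2.1, with any $l_k$ and $\mathcal U$. Let $y_k$ be the current outer iterate plus the inner correction after $k$ sweeps in total. If the next sweep uses the outer iterate $z$ and the Jacobian point $w=w_k$, then
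$$y_{k+1}=y_k-\frac{2\,[F(z)+(1+w)(y_k-z)]}{\alpha+1+w}. \tag{8}$$
When $0<z\le w\le1$, we have $2(1+w)<\alpha+1+w$. The inner iterates then decrease from $z$ towards
$$z-\frac{F(z)}{1+w}=\frac{z(w-z/2)}{1+w}\ge\frac{zw}4. \tag{9}$$
By induction, $0<y_k\le z\le w\le1$ throughout.

*A fixed reuse period.* Suppose each Jacobian serves for $m$ steps. By (9), the error with $J$ Jacobians is at least $4(x_0/4)^{(m+1)^J}$, however many sweeps are made. An error $O(\sigma^N)$ therefore requires
$$J\ge\log_{m+1}N-O(1).$$
For the method of [5], this is $\log_3N-O(1)$.

*Arbitrary updates.* Since $F'\le1+w$ on $[y_k,z]$, the bracket in (8) is at most $F(y_k)$. Hence
$$y_{k+1}\ge y_k\,\frac{\alpha-1+w_k-y_k}{\alpha+1+w_k}.$$
Put $q_k=(\alpha-1+w_k)/(\alpha+1+w_k)$, which lies in $[\sigma,\alpha/(\alpha+2)]$. The last inequality implies
$$\frac{q_k}{y_{k+1}}\le\frac1{y_k}+\frac1{\alpha-1}.$$
Multiplying by $q_0\cdots q_{k-1}$ and summing gives
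$$\frac{q_0\cdots q_{N-1}}{y_N}\le\frac1{x_0}+\frac{\alpha+2}{2(\alpha-1)}\le\frac3{x_0}.$$
In particular, a Jacobian formed after $s$ sweeps has $w=y_s\ge x_0\sigma^s/3$. Differentiation in $w$ shows that $\ln(q_k/\sigma)\ge2w_k/(\alpha(\alpha+2))$. If at most $J$ Jacobians are used, Lemma 4.4 with $\beta=\ln(1/\sigma)$ now gives
$$y_N\ge\frac{x_0}3\,\sigma^N\exp\big(c\,\ell_{J-1}(N)\big),$$
where $c>0$ depends only on $\alpha$ and $x_0$. Within Algorithm 2.1, the estimate $O(\|T_*^N\|)$ of Theorem 3.2 thus needs $\log^*N-O(1)$ Jacobians on this problem.

## 7 Conclusions

For the local class considered here, the number of Jacobians in the modified Newton-HSS method can be reduced to $\log^*N+O(1)$ while the error remains $O(\sigma^N)$. The price is one function evaluation per sweep. No deterministic linear-span method with the same fixed shift can reduce this number by more than a constant. For smaller $J$, the worst-case excess in sweeps is determined up to constant factors and a bounded additive term.

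The two constants in the exponents of (2) are not matched. The lower bound does not cover randomized methods or shifts that vary during the run. For accelerated methods it also uses skew-symmetric parts that grow with the operation budget, so the trade-off under a fixed bound on $\|S(x_*)\|$ remains open.
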